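# A sharp finite sample analysis of the SPARSEVA estimate for general costs and norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of the SPARSEVA (SPARSe Estimation based on a VAlidation criterion) estimate for a strongly convex cost and an arbitrary norm. The bound contains no Lagrange multiplier, needs neither decomposability nor differentiability, and has optimal constants. From it we derive a validation criterion under which SPARSEVA matches, up to constants and a dimension-free term, the error bound of an estimator that knows the norm of the true parameter. In sparse regression this gives the minimax rate, even with feedback, an unknown noise level and a non-quadratic cost. We also give two-sided bounds for the classical criteria.

## 1 Introduction

A regularized estimator balances the fit to the data against a norm that expresses prior structure, such as sparsity or low rank. In system identification, SPARSEVA [19,20] sets this balance by minimizing the norm over all models whose cost is within a factor $1+\epsilon_N$ of the minimum.

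The finite sample behaviour of penalized estimators is well understood, for decomposable norms [18] and for general ones [2,17]. Ha, Welsh, Rojas and Wahlberg [15] adapted the method of [18] to SPARSEVA. Their main theorem bounds the error through the Lagrange multiplier of the constraint, which is an implicit function of the data. For sparse regression with $n$ parameters and $N$ samples, their bound on the squared error is at least of order $(n\log n)/N$. It therefore shows no benefit over least squares.

Other work on fit constraints mostly concerns least squares with the $l_1$ norm. The standard argument [10] requires the true parameter to be feasible, and [9] removes this requirement under further conditions on the matrix. Berk, Plan and Yılmaz [5] show that every fixed constraint level is asymptotically suboptimal for very sparse parameters. A misspecified constraint on the norm, rather than on the fit, is treated in [22].

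Among data-driven rules, the cross-validated Lasso is rate optimal up to logarithmic factors [12], and a Lepski-type rule gives the Lasso the exact sparse rate [3]. Selection without any logarithmic cost is known for ordered linear smoothers [4,16].

This paper improves the main theorem of [15] in two steps.

1. Theorem 4.1 gives the exact worst-case error in terms of two differences of cost values. It holds for every norm and every strongly convex cost, whether or not the true parameter is feasible.
2. Theorem 4.2 gives, for smooth costs, a choice of $\epsilon_N$ that attains the oracle bound with no additional term depending on $n$. To our knowledge, no earlier tuning rule has this guarantee for all norms and for non-quadratic costs.

Sections 2 and 3 set up the problem and the definitions. Section 4 contains the general theorems, and Section 5 applies them to regression. Section 6 compares the criteria, and Section 7 concludes. The longer proofs are in the Appendix.

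### 1.1 Notation

- $x_+=\max(x,0)$ and $\|v\|_\Sigma^2=v^T\Sigma v$.
- $\mathcal R^*$ is the dual of the norm $\mathcal R$.
- $v_{\mathcal M}$ is the Euclidean projection of $v$ onto a subspace $\mathcal M$.
- $C$ is a constant whose value may change between occurrences.

## 2 Problem Formulation

Let $\mathcal L:\mathbb R^n\to[0,\infty)$ be a strongly convex cost computed from $N$ observations, with minimizer $\hat\theta_{NR}$. Let $\mathcal R$ be a norm. The SPARSEVA estimate of the unknown parameter $\theta^*$ is

$$
\hat\theta=\arg\min_\theta\ \mathcal R(\theta)\quad\text{s.t.}\quad \mathcal L(\theta)\le(1+\epsilon_N)\mathcal L(\hat\theta_{NR}).\tag{1}
$$

We call the right side of the constraint the *level*. We assume $\mathcal L(\hat\theta_{NR})>0$, so that every level $a\ge\min\mathcal L$ corresponds to some $\epsilon_N\ge0$. The usual choices of $\epsilon_N$ are $2n/N$ (AIC), $n\log(N)/N$ (BIC) and $n/N$ (PEC) [14,19].

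Our aims are to bound $\hat\theta-\theta^*$ for every $\epsilon_N$, and to choose $\epsilon_N$ so that the bound is small.

## 3 Definitions and Properties of the Cost and the Norm

### 3.1 Curvature

Fix an error norm $\|\cdot\|$. The cost has *curvature* $\kappa>0$ if, for all $\theta,\Delta$ and $\alpha\in[0,1]$,

$$
\mathcal L(\theta+\alpha\Delta)\le(1-\alpha)\mathcal L(\theta)+\alpha\mathcal L(\theta+\Delta)-\kappa\alpha(1-\alpha)\|\Delta\|^2.\tag{2}
$$

If $\theta$ minimizes $\mathcal L$ over a convex set containing $\theta+\Delta$, letting $\alpha\to0$ gives

$$
\kappa\|\Delta\|^2\le\mathcal L(\theta+\Delta)-\mathcal L(\theta).\tag{3}
$$

A differentiable cost is *$(\kappa,\beta)$-regular*, where $\beta\ge1$, if for all $\theta,\Delta$,

$$
\kappa\|\Delta\|^2\le\mathcal L(\theta+\Delta)-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),\Delta\rangle\le\beta\kappa\|\Delta\|^2.\tag{4}
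$$

The left inequality is equivalent to (2). For the Euclidean norm it is the hypothesis used in [15].

### 3.2 Oracle Gain and Slack

Let $\mathcal K=\{\theta:\mathcal R(\theta)\le\mathcal R(\theta^*)\}$. The *oracle estimate* $\theta_{\mathcal K}$ is the minimizer of $\mathcal L$ over $\mathcal K$. The *oracle gain* and the *slack* are

$$
\Gamma=\mathcal L(\theta^*)-\mathcal L(\theta_{\mathcal K})\ge0,\qquad
\tau=(1+\epsilon_N)\mathcal L(\hat\theta_{NR})-\mathcal L(\theta^*).
$$

The gain does not depend on $\epsilon_N$, and the slack does not depend on $\mathcal R$.

### 3.3 Noise Radius

The *noise radius* $\omega(g)$ of a vector $g$ at $\theta^*$ is the least $\omega\ge0$ such that

$$
|\langle g,\Delta\rangle|\le\omega\max(\omega,\sqrt\kappa\|\Delta\|)\quad\text{whenever }\theta^*+\Delta\in\mathcal K.\tag{5}
$$

This is the usual localization device for constrained estimators (cf. [11]). For a differentiable cost, (3), the left side of (4) and (5) give

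$$
\kappa\|\theta_{\mathcal K}-\theta^*\|^2\le\Gamma\le\omega^2(\nabla\mathcal L(\theta^*)).\tag{6}
$$

We refer to (6) as the *oracle bound*.

### 3.4 Solution Path

For $a\in[\min\mathcal L,\mathcal L(0)]$, let $\theta(a)$ minimize $\mathcal R$ subject to $\mathcal L\le a$. These points form the *path* of $\mathcal L$. By Lemma A.1, it is a well defined continuous curve.

### 3.5 Decomposability

This notion is needed only for comparison with [15]. Given subspaces $\mathcal M\subseteq\overline{\mathcal M}$, the norm is *decomposable* if $\mathcal R(u+v)=\mathcal R(u)+\mathcal R(v)$ for all $u\in\mathcal M$ and $v\in\overline{\mathcal M}^\perp$. Let $\Psi$ and $\Psi_\perp$ be the suprema of $\mathcal R$ over the Euclidean unit balls of $\overline{\mathcal M}$ and $\overline{\mathcal M}^\perp$.

## 4 Analysis of the General SPARSEVA Problem

We first recall [15, Theorem 4.1]. Suppose that $\mathcal R$ is decomposable, $\mathcal L$ is differentiable, the error norm is Euclidean, and $\hat\theta\ne0$. Let $1/\mu$ be the multiplier of (1), so that $\hat\theta$ minimizes $\mathcal L+\mu\mathcal R$. With $G=\mathcal R^*(\nabla\mathcal L(\theta^*))$, that theorem states

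$$
\|\hat\theta-\theta^*\|_2^2\le\frac{4\mu}{\kappa}\mathcal R(\theta^*_{\mathcal M^\perp})+\frac1{\kappa^2}
\begin{cases}4\mu^2\Psi^2,&\mu\ge G,\\ 2G^2\Psi^2+8G^2\Psi_\perp^2,&\mu<G.\end{cases}\tag{7}
$$

### 4.1 The Worst-Case Error

**Theorem 4.1.** *Let $\mathcal R$ be any norm and let $\mathcal L$ have curvature $\kappa$.*

*i. For every $\epsilon_N\ge0$,*

$$
\sqrt\kappa\,\|\hat\theta-\theta^*\|\le B(\Gamma,\tau):=
\begin{cases}\sqrt\Gamma+\sqrt{\Gamma+\tau},&\tau\ge-\Gamma,\\ \sqrt{-\tau},&\tau<-\Gamma.\end{cases}\tag{8}
$$

*In particular, the left side is at most $2\sqrt\Gamma+\sqrt{|\tau|}$.*

*ii. The value $B(\Gamma,\tau)$ cannot be lowered at any $(\Gamma,\tau)\in[0,\infty)\times\mathbb R$. This holds even for $n=2$, the $l_1$ norm, quadratic costs and any given $\epsilon_N>0$.*

*iii. If $\mathcal L$ is $(\kappa,\beta)$-regular and $\hat\theta\neq0$, then*

$$
\sqrt{\beta\kappa}\,\|\hat\theta-\theta^*\|\ge\sqrt{\tau_+}-\omega(\nabla\mathcal L(\theta^*)).
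$$

*iv. Under the hypotheses of (7),*

$$
\|\hat\theta-\theta^*\|_2^2\le\frac{2\mu}\kappa\mathcal R(\theta^*_{\mathcal M^\perp})+\frac{(G+\mu)^2\Psi^2+(G-\mu)_+^2\Psi_\perp^2}{4\kappa^2}.
$$

**Proof.** See Appendix A.2. □

**Remark 4.1.** The bound in part iv is at most half of (7) in both cases. It follows the method of [18], and is included so that the theorem contains the earlier one. The substantive change is part i. Under the same hypotheses it yields

$$
\|\hat\theta-\theta^*\|_2^2\le\frac{4G^2\Psi^2}{\kappa^2}+\frac{8G}{\kappa}\mathcal R(\theta^*_{\mathcal M^\perp})+\frac{2|\tau|}\kappa,\tag{9}
$$

which involves neither the multiplier nor the ambient constant $\Psi_\perp$.

**Remark 4.2.** No property of $\theta^*$ is used in this section, so any other fixed vector may serve as the reference point. Moreover, part i uses (2) only on the segment from $\theta^*$ to $\hat\theta$.

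### 4.2 A Validation Criterion Attaining the Oracle Bound

Theorem 4.1 reduces the tuning of SPARSEVA to the estimation of one number, $\mathcal L(\theta^*)$. To estimate it, split the data into two records, so that $\mathcal L=(\mathcal L_1+\mathcal L_2)/2$ with $\mathcal L_i\ge0$. Given $\beta\ge1$, set

$$
\tilde\theta\in\underset{\theta\in\text{path of }\mathcal L_1}{\arg\min}\ \{2\beta\mathcal L_2(\theta)-\mathcal L_1(\theta)\},\qquad
\epsilon_N=\frac{\mathcal L(\tilde\theta)}{\mathcal L(\hat\theta_{NR})}-1.\tag{10}
$$

Then solve (1) on all the data with this $\epsilon_N$.

**Theorem 4.2.** *Let $\mathcal R$ be any norm. For $i=1,2$, let $\Omega_i$ be an event on which $\mathcal L_i$ is $(\kappa,\beta)$-regular, and let $g_i=\nabla\mathcal L_i(\theta^*)$. Suppose that $\mathcal L_1$ and $\Omega_1$ are measurable with respect to a $\sigma$-field $\mathcal F$. Suppose also that, for some $p\ge4$ and $\nu>0$,*

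$$
\mathbb E\big[|\langle g_2,v\rangle|^p\,1_{\Omega_2}\mid\mathcal F\big]\le(\nu\|v\|)^p\quad\text{for all }v.\tag{11}
$$

*Then, for every $\delta\in(0,1)$, with probability at least $P(\Omega_1\cap\Omega_2)-\delta$, the estimate defined by (1) and (10) satisfies*

$$
\sqrt\kappa\,\|\hat\theta-\theta^*\|\le8\beta\max_{i}\omega(g_i)+\frac{60\beta\nu\,\delta^{-1/p}}{\sqrt\kappa}.\tag{12}
$$

**Proof.** See Appendix A.3. □

**Remark 4.3.** The first term in (12) is a multiple of the oracle bound (6) for the two records. The second is the noise in a single direction, typically of order $N^{-1/2}$. The records need not be independent, and four moments suffice. The rule uses only $\beta$, and not $\kappa$, $\nu$, $\delta$ or $\mathcal R(\theta^*)$.

**Remark 4.4.** The term $-\mathcal L_1$ in (10) charges each candidate for the amount by which it overfits the first record. The overfitting part of the path is $\frac12$-Hölder in this amount, so the charge dominates the validation noise in any dimension. Related ideas are the use of the training cost as a complexity measure [6], over-penalized validation [1], and chaining along ordered families [4,16].

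**Remark 4.5.** The whole path need not be computed. Appendix A.4 gives a search that solves at most $C(k+1)$ SPARSEVA problems, where $C$ depends only on $\beta$. It achieves (12) up to a factor $C$ and an additive term $C(2^{-k}\mathcal L_1(0))^{1/2}$. For $\mathcal L_1(0)$ of order one, $O(\log N)$ convex programs therefore suffice.

## 5 Bounds for Sparse Regression

Consider the model and cost

$$
y_k=\varphi_k^T\theta^*+e_k,\qquad \mathcal L(\theta)=\frac1N\sum_{k=1}^N\ell(y_k-\varphi_k^T\theta).
$$

Here $\ell$ is twice continuously differentiable, $\ell(0)=\ell'(0)=0$ and $1\le\ell''\le m$. Least squares is the case $m=1$.

### 5.1 The Benchmark

The error norm is $\|\cdot\|_\Sigma$, for a deterministic $\Sigma\succ0$. Let $\sigma>0$ be the noise scale specified below, and let $z\sim\mathcal N(0,I_n)$. Define

$$
w(\vartheta,u)=\mathbb E\sup\{\langle\Sigma^{1/2}z,\Delta\rangle:\ \mathcal R(\vartheta+\Delta)\le\mathcal R(\vartheta),\ \|\Delta\|_\Sigma\le u\},
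$$

$$
r(\vartheta)=\inf\{u>0:\sigma w(\vartheta,u)\le\sqrt N u^2\},\qquad
\rho=\inf_\vartheta\{\|\vartheta-\theta^*\|_\Sigma+r(\vartheta)\}.
$$

Thus $\rho$ is the best trade-off between approximation error and local Gaussian complexity. We always have $\rho^2\le\sigma^2n/N$.

### 5.2 Assumptions

Each of the two theorems below uses one of the following settings.

**Assumption 5.1 (feedback allowed).** For some filtration, $\varphi_k$ is $\mathcal F_{k-1}$-measurable, $e_k$ is $\mathcal F_k$-measurable, and

$$
\mathbb E[\exp(u\ell'(e_k))\mid\mathcal F_{k-1}]\le\exp(\sigma^2u^2/2)\quad\text{for all }u\in\mathbb R.
$$

In this setting $N$ is even, and $\mathcal L_1,\mathcal L_2$ are the average costs over the first and second halves $H_1,H_2$ of the data. For a fixed $c\ge1$, persistent excitation is expressed by the events

$$
\Omega_i=\Big\{\Sigma\preceq\frac2N\sum_{k\in H_i}\varphi_k\varphi_k^T\preceq c\,\Sigma\Big\}.
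$$

For example, take independent Gaussian regressors with covariance $\frac32\Sigma$ and $c=2$. Both events then hold with probability at least $1-4e^{-t}$ once $N\ge C(n+t)$ [21, Theorem 4.6.1].

**Assumption 5.2 (open loop).** The regressors are deterministic, $n<N$, and $\Sigma=N^{-1}\sum_k\varphi_k\varphi_k^T\succ0$. The loss is even. The noise is $e_k=\sigma h(\xi_k)$, where the $\xi_k$ are independent standard Gaussian variables and $h\not\equiv0$ is odd and 1-Lipschitz.

This includes Gaussian and uniform noise. Random regressors independent of the noise are covered by conditioning.

### 5.3 Developing the Bounds

The proofs use Propositions A.1–A.3 of Appendix A.5.

**Theorem 5.1.** *Under Assumption 5.1, let $\mathcal R$ be any norm and choose $\epsilon_N$ by (10) with $\beta=cm$. For every $t\ge1$, with probability at least $P(\Omega_1\cap\Omega_2)-5e^{-t}$,*

$$
\|\hat\theta-\theta^*\|_\Sigma\le C\big(\rho+\sigma\sqrt{t/N}\big),
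$$

*where $C$ depends only on $c$ and $m$.*

**Proof.** Put $u=\rho+\sigma\sqrt{t/N}$, and fix $\vartheta$ with $\|\vartheta-\theta^*\|_\Sigma+r(\vartheta)\le u$. On $\Omega_i$ we have $\Sigma\preceq\nabla^2\mathcal L_i\preceq\beta\Sigma$. Hence $\mathcal L_i$ is $(\frac12,\beta)$-regular, and

$$
|\langle\nabla\mathcal L_i(\vartheta)-g_i,v\rangle|\le\beta u\|v\|_\Sigma,\qquad g_i=-\frac2N\sum_{k\in H_i}\ell'(e_k)\varphi_k.\tag{13}
$$

Condition on the past before $H_i$. Applying Assumption 5.1 successively shows that

$$
\exp\Big(\langle g_i,v\rangle-\frac{2\sigma^2}{N^2}\sum_{k\in H_i}(\varphi_k^Tv)^2\Big)
$$

has expectation at most one. So $\exp\langle g_i,v\rangle\,1_{\Omega_i}$ has expectation at most $\exp(c\sigma^2\|v\|_\Sigma^2/N)$. Chernoff's bound gives, still conditionally,

$$
P\big(|\langle g_i,v\rangle|1_{\Omega_i}>x\|v\|_\Sigma\big)\le2\exp\Big(-\frac{Nx^2}{4c\sigma^2}\Big).\tag{14}
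$$

We apply Theorem 4.2 with reference point $\vartheta$, $\mathcal F=\mathcal F_{N/2}$, $p=4t$ and $\delta=e^{-t}$. By (13) and (14), condition (11) holds for $\nabla\mathcal L_2(\vartheta)$ with $\nu=C\sigma\sqrt{p/N}+\beta u\le Cu$.

Next apply Proposition A.1 to $g_i1_{\Omega_i}$ and use (13). On $\Omega_1\cap\Omega_2$, outside an event of probability $4e^{-t}$, both gradients $\nabla\mathcal L_i(\vartheta)$ have noise radius at most $Cu$ at $\vartheta$. Now (12) gives $\|\hat\theta-\vartheta\|_\Sigma\le Cu$, and the triangle inequality completes the proof. □

**Corollary 5.1.** *In Theorem 5.1, let $\mathcal R=\|\cdot\|_1$. Let $\theta^*_{[s+1:n]}$ consist of the $n-s$ entries of $\theta^*$ of smallest magnitude. With the same probability,*

$$
\|\hat\theta-\theta^*\|_2^2\le C\min_{1\le s\le n}\Big\{\|\theta^*_{[s+1:n]}\|_2^2+\frac{\sigma^2}N\Big(s\log\frac{en}s+t\Big)\Big\},\tag{15}
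$$

*where $C$ also depends on the extreme eigenvalues of $\Sigma$.*

**Proof.** In the definition of $\rho$, let $\vartheta$ keep the $s$ largest entries of $\theta^*$, and use Proposition A.2. □

**Remark 5.1.** Consider the weakly sparse class $\sum_j|\theta_j^*|^q\le R_q$ of [15], with $0<q\le1$. The $s$-th largest magnitude is at most $(R_q/s)^{1/q}$, so $\|\theta^*_{[s+1:n]}\|_2^2\le R_q^{2/q}s^{1-2/q}$.

Put $s_0=R_q(N/\sigma^2)^{q/2}$ and $\Lambda=\log(en/s_0)$, and suppose $s_0\le n$ and $s_0\ge\Lambda^{q/2}$. Taking $s=\lceil s_0\Lambda^{-q/2}\rceil$ in (15) gives

$$
\|\hat\theta-\theta^*\|_2^2\le CR_q(\sigma^2\Lambda/N)^{1-q/2}+C\sigma^2t/N.
$$

The first term is the minimax order, already for orthogonal regressors and Gaussian noise of known variance [13].

We now turn to a prescribed $\epsilon_N$. Define

$$
b(\epsilon_N)=2\big[(1+\epsilon_N)\,\mathbb E\mathcal L(\hat\theta_{NR})-\mathbb E\mathcal L(\theta^*)\big].
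$$

Under Assumption 5.2, this function depends on neither $\theta^*$ nor $\mathcal R$.

**Theorem 5.2.** *Under Assumption 5.2, let $\mathcal R$ be any norm and let $1\le t\le N$. With probability at least $1-8e^{-t}$, simultaneously for all $\epsilon_N\ge0$,*

$$
\sqrt{b(\epsilon_N)_+/m}-C\eta\ \le\ \|\hat\theta-\theta^*\|_\Sigma\ \le\ \sqrt{|b(\epsilon_N)|}+C\eta,\tag{16}
$$

*where the lower bound is asserted when $\hat\theta\ne0$. Here $C$ depends only on $m$, and*

$$
\eta^2=\rho^2+\frac{\sigma^2}N\big(t+\sqrt{nt}+\epsilon_N\sqrt{Nt}\big).
$$

**Proof.** Take $u$ and $\vartheta$ as in the proof of Theorem 5.1. The cost is $(\frac12,m)$-regular. The variables $\ell'(e_k)$ are independent and symmetric, with $|\ell'(e_k)|\le m\sigma|\xi_k|$. Hence $g=\nabla\mathcal L(\theta^*)$ satisfies

$$
\mathbb E\exp\langle g,v\rangle\le\exp\big(m^2\sigma^2\|v\|_\Sigma^2/(2N)\big).
$$

Use Proposition A.1, the analogue of (13), and Chernoff's bound. With probability at least $1-4e^{-t}$, the noise radius of $\nabla\mathcal L(\vartheta)$ at $\vartheta$ is at most $Cu$, and $|\langle g,\vartheta-\theta^*\rangle|\le Cu^2$. By (4), it follows that $|\mathcal L(\vartheta)-\mathcal L(\theta^*)|\le Cu^2$.

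Intersect with the event of Proposition A.3. The slack $\tau'$ relative to $\vartheta$ then satisfies $|2\tau'-b(\epsilon_N)|\le C\eta^2$ for all $\epsilon_N$. Parts i and iii of Theorem 4.1 at $\vartheta$, together with (6) and the triangle inequality, give (16). □

**Remark 5.2.** By Proposition A.3, $b$ vanishes at some $\epsilon^\circ\le m^2n/(N-n)$. For $N\ge2n$, this one value gives, for every norm,

$$
\|\hat\theta-\theta^*\|_\Sigma^2\le C\rho^2+C\sigma^2(t+\sqrt{nt})/N.
$$

It plays the role of PEC for non-quadratic costs, and can be computed by simulation when the noise law is known.

## 6 Evaluation of the Criteria

### 6.1 Gaussian White Noise

For least squares with $\mathcal N(0,\sigma^2)$ noise, $b(\epsilon_N)=\sigma^2(\epsilon_N(N-n)-n)/N$. When $b>0$, the two sides of (16) have the same leading term.

Let $\mathcal R=\|\cdot\|_1$, and let both half-sample Gram matrices equal $I$. Fix $\sigma$, and let $\theta^*$ be $s$-sparse with $\|\theta^*\|_2\ge1$. Suppose that $n\to\infty$, $n\log(N)/N\to0$ and $s\log(en/s)=o(n)$. The upper bound in (16) then ensures $\hat\theta\neq0$ with probability tending to one, and Theorems 5.1 and 5.2 give the following.

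| Estimate | $N\lVert\hat\theta-\theta^*\rVert_2^2/\sigma^2$ |
|---|---|
| Least squares | $(1+o_p(1))\,n$ |
| BIC | $(1+o_p(1))\,n\log N$ |
| AIC | $(1+o_p(1))\,n$ |
| PEC | $O_p(s\log(en/s)+\sqrt n+n^2/N)$ |
| Criterion (10) | $O_p(s\log(en/s))$ |

Thus the estimate (1) gains nothing over least squares under AIC, and is worse under BIC.

For fixed $n$, $\theta^*\ne0$ and white Gaussian regressors, (16) again gives a squared error of order $\log(N)/N$ under BIC. The regression bound [15, Theorem 5.1], taken with $n_\eta=n$, is $O(1/N)$ in this case, so it cannot hold as stated. The proof of its Proposition A.3 treats the SPARSEVA residual as independent of the regressors. The general bound (7) is not affected.

### 6.2 Noise of Varying Variance

In the setting of Theorem 5.1, no prescribed $\epsilon_N$ can replace (10). Take least squares, the $l_1$ norm, $N=4n$ and $\theta^*=(1,0,\dots,0)^T$. Let each half contain the $n$ coordinate vectors scaled by $\sqrt{N/2}$, and $n$ zero regressors. Let the noise be independent and Gaussian, with variance $1$ at the nonzero regressors and variance $v\in\{1,13\}$ at the others.

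Then $\|\hat\theta_{NR}-\theta^*\|_2\to1/2$ in probability. If $\hat\theta=0$, the error is $1$. Otherwise the constraint is active, and

$$
\|\hat\theta-\hat\theta_{NR}\|_2=(1+o_p(1))\sqrt{\epsilon_N(1+2v)}/2.
$$

The two values of $v$ give radii in the ratio $1:3$, so one of them differs from $1/2$ by at least $1/4$. For every deterministic $\epsilon_N$, the error under one of the two noise laws is therefore at least $1/4-o_p(1)$. With (10), it is $O_p(\sqrt{\log(n)/N})$ under both.

## 7 Conclusion

The worst-case error of SPARSEVA is an explicit function of the oracle gain and the slack. Estimating the cost at the true parameter by (10) gives the oracle bound for every norm and every regular cost, and the minimax rate in sparse regression. As in [15], the cost must be strongly convex, which in regression requires more samples than parameters. For negative slack we have shown that (8) is sharp in the worst case, but not for each individual problem.

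## A Appendix

### A.1 Background

We use three known facts.

**(F1)** [18, supplement] If $\mathcal R$ is decomposable, then for all $\theta,\Delta$,

$$
\mathcal R(\theta+\Delta)-\mathcal R(\theta)\ge\mathcal R(\Delta_{\overline{\mathcal M}^\perp})-\mathcal R(\Delta_{\overline{\mathcal M}})-2\mathcal R(\theta_{\mathcal M^\perp}).
$$

**(F2)** Talagrand's comparison theorem [21, Theorems 8.5.5 and 8.6.1]. Suppose that $P(|\langle g,v\rangle|>x\|v\|_2)\le2e^{-x^2}$ for all $v$ and $x>0$. Let $S\ni0$ be bounded, and let $z$ be standard Gaussian. With probability at least $1-2e^{-t}$,

$$
\sup_{v\in S}|\langle g,v\rangle|\le C\Big(\mathbb E\sup_{v\in S}\langle z,v\rangle+\sqrt t\sup_{v\in S}\|v\|_2\Big).
$$

**(F3)** [7, Theorems 3.20 and 5.6] Let $F$ be an $A$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}F\le A^2$, and $|F-\mathbb EF|\le A\sqrt{2t}$ with probability at least $1-2e^{-t}$. On this event, for $t\ge1$,

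$$
|F^2-\mathbb EF^2|\le3A\sqrt{t\,\mathbb EF^2}+3A^2t.
$$

We also need the following properties of the path.

**Lemma A.1.** *Let $\mathcal L$ have curvature $\kappa$. The solution of (1) is unique, and the constraint is active if the solution is nonzero. The path contains $\theta_{\mathcal K}$, and it satisfies*

$$
\mathcal L(\theta(a))=a,\qquad \kappa\|\theta(a)-\theta(a')\|^2\le|a-a'|.
$$

**Proof.** If $0$ is feasible, it is the only solution. Otherwise every solution at level $a$ has cost exactly $a$, since a strictly feasible point could be shrunk towards $0$.

It follows that a solution $\theta$ minimizes $\mathcal L$ over the ball $\{\mathcal R\le\mathcal R(\theta)\}$, and (3) gives uniqueness. For $a<a'$, the point $\theta(a')$ lies in the ball associated with $\theta(a)$, so (3) also gives the stated inequality.

Finally, $\mathcal L(\theta_{\mathcal K})\le\mathcal L(0)$. The solution at level $\mathcal L(\theta_{\mathcal K})$ lies in $\mathcal K$ and minimizes $\mathcal L$ there, so it equals $\theta_{\mathcal K}$. □

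### A.2 Proof of Theorem 4.1

Write $\Delta=\hat\theta-\theta^*$, $x=\sqrt\kappa\|\Delta\|$ and $f(\alpha)=\mathcal L(\theta^*+\alpha\Delta)-\mathcal L(\theta^*)$.

**Part i.** Feasibility of $\hat\theta$ and (2) give

$$
f(\alpha)\le\alpha\tau-\alpha(1-\alpha)x^2,\qquad0<\alpha<1.\tag{17}
$$

*Case 1: $\tau\ge-\Gamma$.* Here $\theta_{\mathcal K}$ is feasible, so $\hat\theta\in\mathcal K$. The whole segment then lies in $\mathcal K$, and $f(\alpha)\ge-\Gamma$. By (17),

$$
x^2\le\frac\Gamma\alpha+\frac{\Gamma+\tau}{1-\alpha}.
$$

The infimum of the right side over $\alpha$ is $(\sqrt\Gamma+\sqrt{\Gamma+\tau})^2$.

*Case 2: $\tau<-\Gamma$.* Here no point of $\mathcal K$ is feasible, so $\mathcal R(\hat\theta)>\mathcal R(\theta^*)$. For $\alpha<1$, convexity gives $\mathcal R(\theta^*+\alpha\Delta)<\mathcal R(\hat\theta)$. This point must therefore be infeasible, that is, $f(\alpha)>\tau$. By (17), $\alpha x^2<-\tau$. Let $\alpha\to1$.

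**Part ii.** Take $\mathcal L(\theta)=c_0+\|\theta-\zeta\|_2^2$, so that $\kappa=1$, and $\theta^*=(A,0)$ with $A$ large. The feasible set is the disc with centre $\zeta$ and squared radius $c_0\epsilon_N$.

If $\tau>-\Gamma$, take $\zeta=(A-\sqrt\Gamma,0)$ and $c_0\epsilon_N=\Gamma+\tau$. Since $\zeta\in\mathcal K$, the gain is $\Gamma$, and the slack is $\tau$. The solution is the leftmost point of the disc, whose error is $\sqrt\Gamma+\sqrt{\Gamma+\tau}$.

If $\tau\le-\Gamma$, take $c_0\epsilon_N=d>0$ and

$$
\zeta=\theta^*+\sqrt\Gamma\,\frac{(-1,1)}{\sqrt2}+\sqrt{d-\tau-\Gamma}\,\frac{(1,1)}{\sqrt2}.
$$

The two unit vectors are the direction and the outward normal of an edge of $\mathcal K$ starting at $\theta^*$. Hence $\theta_{\mathcal K}=\theta^*+\sqrt{\Gamma/2}\,(-1,1)$, and the gain is $\Gamma$. The slack is $d-\|\zeta-\theta^*\|_2^2=\tau$. The error is at least $\sqrt{d-\tau}-\sqrt d$, which tends to $\sqrt{-\tau}$ as $d\to0$.

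**Part iii.** We may assume $\tau>0$. Then $\hat\theta\in\mathcal K$, and the constraint is active. With $\omega=\omega(\nabla\mathcal L(\theta^*))$, (4) and (5) give

$$
\tau=f(1)\le\omega\max(\omega,x)+\beta x^2\le(\sqrt\beta x+\omega)^2.
$$

**Part iv.** Apply (3) to $\mathcal L+\mu\mathcal R$, and then use the left side of (4) and (F1):

$$
\begin{aligned}
\kappa\|\Delta\|_2^2&\le\mathcal L(\theta^*)-\mathcal L(\hat\theta)+\mu\big(\mathcal R(\theta^*)-\mathcal R(\hat\theta)\big)\\
&\le(G+\mu)\mathcal R(\Delta_{\overline{\mathcal M}})+(G-\mu)\mathcal R(\Delta_{\overline{\mathcal M}^\perp})-\kappa\|\Delta\|_2^2+2\mu\mathcal R(\theta^*_{\mathcal M^\perp}).
\end{aligned}
$$

By Cauchy–Schwarz, the first two terms of the last line sum to at most $A\|\Delta\|_2$, where $A^2=(G+\mu)^2\Psi^2+(G-\mu)_+^2\Psi_\perp^2$. The claim follows from $Ay-\kappa y^2\le A^2/(4\kappa)$.

**Proof of (9).** If $\theta^*+v\in\mathcal K$, then (F1) gives $\mathcal R(v)\le2\Psi\|v\|_2+2\mathcal R(\theta^*_{\mathcal M^\perp})$. Therefore

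$$
\Gamma\le\sup_{\theta^*+v\in\mathcal K}\{G\mathcal R(v)-\kappa\|v\|_2^2\}\le G^2\Psi^2/\kappa+2G\mathcal R(\theta^*_{\mathcal M^\perp}).
$$

Combine this with $B^2\le4\Gamma+2|\tau|$. □

### A.3 Proof of Theorem 4.2

Replacing $\|\cdot\|$ by $\sqrt\kappa\|\cdot\|$ and $\nu$ by $\nu/\sqrt\kappa$, we may assume $\kappa=1$. Put

$$
\omega=\max_i\omega(g_i),\qquad T=(60\beta\nu\delta^{-1/p})^2,\qquad f_i=\mathcal L_i-\mathcal L_i(\theta^*),\qquad J=2\beta f_2-f_1.
$$

In this proof, $\theta(a)$, $\theta_{\mathcal K}$ and $\Gamma_1$ denote the path, oracle estimate and gain of $\mathcal L_1$. The point $\tilde\theta$ minimizes $J$ over the path.

**Step 1: the noise along the overfitting part of the path.** Condition on $\mathcal F$, on the event $\Omega_1$. Let $D_1=-\min f_1$, and define

$$
\Delta_D=\theta(\mathcal L_1(\theta^*)-D)-\theta^*,\qquad D\in[\Gamma_1,D_1].
$$

Every path point outside $\mathcal K$ has the form $\theta^*+\Delta_D$, since at higher levels $\theta_{\mathcal K}$ is feasible.

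Extend the curve by $\Delta_D=(D/\Gamma_1)\Delta_{\Gamma_1}$ for $0\le D<\Gamma_1$, and by $\Delta_D=\Delta_{D_1}$ for $D>D_1$. We have $\|\Delta_{\Gamma_1}\|^2\le\Gamma_1$ by (6). Together with Lemma A.1, this gives

$$
\Delta_0=0,\qquad\|\Delta_D-\Delta_{D'}\|^2\le2|D-D'|.
$$

The process $Y_D=\langle g_2,\Delta_D\rangle1_{\Omega_2}$ is continuous. By (11), its increments have conditional $L^p$ norm at most $\nu\sqrt{2|D-D'|}$. For $U>0$, dyadic expansion of $D/U$ gives

$$
\sup_{D\le U}|Y_D|\le\sum_{k\ge0}\max_{1\le j\le2^k}\big|Y_{jU2^{-k}}-Y_{(j-1)U2^{-k}}\big|.
$$

Since $p\ge4$, the $L^p$ norm of this supremum is at most $\nu\sqrt{2U}\sum_k2^{k/p-k/2}\le9\nu\sqrt U$.

Apply Markov's inequality with $U=2^{j+1}T$ and threshold $2^jT/(4\beta)$, for each $j\ge0$. It follows that

$$
|Y_D|\le\frac{\max(D,T)}{4\beta}\quad\text{for all }D\ge0,\tag{18}
$$

except with conditional probability at most

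$$
\sum_{j\ge0}\Big(\frac{51\beta\nu}{\sqrt{2^jT}}\Big)^p\le\frac43(0.85)^p\,\delta\le\delta.
$$

For the rest of the proof, assume that $\Omega_1$, $\Omega_2$ and (18) hold.

**Step 2: the criterion controls both costs.** We show that every path point $\theta$ satisfies

$$
|f_i(\theta)|\le3J(\theta)_++13\beta\omega^2+T,\qquad i=1,2.\tag{19}
$$

Write $x=\|\theta-\theta^*\|$. If $\theta\in\mathcal K$, then (4) and (5) give

$$
J\ge2\beta x^2-\beta x^2-3\beta\omega\max(\omega,x)\ge\tfrac12\beta x^2-\tfrac92\beta\omega^2.
$$

Hence $\beta x^2\le2J_++9\beta\omega^2$, and

$$
|f_i|\le\beta x^2+\omega\max(\omega,x)\le\tfrac54\beta x^2+\omega^2\le3J_++13\beta\omega^2.
$$

If $\theta\notin\mathcal K$, then $\theta=\theta^*+\Delta_D$ with $f_1=-D$. By (4) and (18),

$$
J\ge2\beta x^2-\tfrac12\max(D,T)+D\ge2\beta x^2+\tfrac12(D-T).
$$

Thus $4\beta x^2+D\le2J_++T$. Both $|f_1|=D$ and $|f_2|\le\beta x^2+\max(D,T)/4$ are then at most $2J_++T$. This proves (19).

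**Step 3: the slack on the full data.** The path contains $\theta_{\mathcal K}$, and $\|\theta_{\mathcal K}-\theta^*\|^2\le\Gamma_1\le\omega^2$ by (6). Therefore

$$
J(\tilde\theta)\le J(\theta_{\mathcal K})\le2\beta(1+\beta)\omega^2+\omega^2\le5\beta^2\omega^2.
$$

The choice (10) has slack $\tau=(f_1(\tilde\theta)+f_2(\tilde\theta))/2$, so (19) gives $|\tau|\le28\beta^2\omega^2+T$.

The cost $\mathcal L$ has curvature $1$. Its gradient $(g_1+g_2)/2$ at $\theta^*$ has noise radius at most $\omega$, so its gain is at most $\omega^2$. Theorem 4.1 now gives

$$
\|\hat\theta-\theta^*\|\le2\omega+\sqrt{28}\,\beta\omega+\sqrt T\le8\beta\omega+\sqrt T.\qquad\square
$$

### A.4 Proof of Remark 4.5

Keep the notation and the event of Appendix A.3. Put $Q=\omega^2+T$ and $a_{\mathcal K}=\mathcal L_1(\theta_{\mathcal K})$, so that $|a_{\mathcal K}-\mathcal L_1(\theta^*)|\le\omega^2$.

Theorem 4.1 gives $\|\theta-\theta^*\|\le2\omega+|f_1(\theta)|^{1/2}$ along the path. Together with (4), (5) and (18), this yields

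$$
J(\theta(a))\le C(|a-a_{\mathcal K}|+Q).\tag{20}
$$

By (19) and (20), there is $A=A(\beta)\ge1$ such that

$$
J(\theta(a'))\le J(\theta(a))\quad\Longrightarrow\quad|a'-a_{\mathcal K}|\le A(|a-a_{\mathcal K}|+Q).
$$

Let $I_0=[\min\mathcal L_1,\mathcal L_1(0)]$ and $l_j=2^{-j}\mathcal L_1(0)$. In round $j=0,\dots,k$, evaluate the criterion on a grid of $I_j$ with mesh $l_j/(8A)$, which needs at most $8A+2$ points. Let $I_{j+1}$ consist of the levels in $I_0$ within $l_j/4$ of the best grid point.

If $a_{\mathcal K}\in I_j$ and $l_j\ge8AQ$, the implication above gives $a_{\mathcal K}\in I_{j+1}$. Hence some visited level lies within $\max(Q,l_k)$ of $a_{\mathcal K}$. Let $\tilde\theta$ be the best of all visited points. By (20), $J(\tilde\theta)\le C(Q+l_k)$. Now conclude from (19) and Theorem 4.1, as in Step 3. □

### A.5 Preliminary Propositions for Section 5

**Proposition A.1.** *Let $A\ge1$, and suppose that*

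$$
P(|\langle g,v\rangle|>x\|v\|_\Sigma)\le2\exp\big(-Nx^2/(A\sigma)^2\big)
$$

*for all $v$ and $x>0$. Fix $\vartheta$, $t\geq1$ and $\kappa=\frac12$. With probability at least $1-2e^{-t}$, the noise radius of $g$ at $\vartheta$ is at most $CA\big(r(\vartheta)+\sigma\sqrt{t/N}\big)$.*

**Proof.** The set $S=\{\Delta:\mathcal R(\vartheta+\Delta)\le\mathcal R(\vartheta)\}$ is convex and contains $0$, so $w(\vartheta,u)/u$ is nonincreasing in $u$. For $u=r(\vartheta)+\sigma\sqrt{t/N}$, it follows that $\sigma w(\vartheta,u)/\sqrt N\le u^2$.

By (F2), with the stated probability, $|\langle g,\Delta\rangle|\le CAu^2$ for all $\Delta\in S$ with $\|\Delta\|_\Sigma\le u$. Rescaling the other points of $S$ gives $|\langle g,\Delta\rangle|\le CAu\max(u,\|\Delta\|_\Sigma)$ on all of $S$. □

**Proposition A.2.** *If $\mathcal R=\|\cdot\|_1$ and $\vartheta$ has at most $s$ nonzero entries, where $1\le s\le n$, then*

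$$
r(\vartheta)^2\le16\,\frac{\max_j\Sigma_{jj}}{\lambda_{\min}(\Sigma)}\,\frac{\sigma^2s\log(en/s)}N.
$$

**Proof.** This is a standard width computation (cf. [10]). Every $\Delta\in S$ satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Put $\zeta=\Sigma^{1/2}z$, $d^2=\max_j\Sigma_{jj}$ and $\lambda=d\sqrt{2\log(en/s)}$. Then

$$
\langle\zeta,\Delta\rangle\le\Big(2\lambda\sqrt s+\Big[\sum_j(|\zeta_j|-\lambda)_+^2\Big]^{1/2}\Big)\|\Delta\|_2.
$$

Moreover, $\mathbb E(|\zeta_j|-\lambda)_+^2\le d^2e^{-\lambda^2/(2d^2)}\le d^2s/n$. Hence $w(\vartheta,u)\le4du\sqrt{s\log(en/s)/\lambda_{\min}(\Sigma)}$, which gives the claim. □

The last proposition is a concentration property of the kind studied in [8].

**Proposition A.3.** *Under Assumption 5.2, let $1\le t\le N$. With probability at least $1-4e^{-t}$, for all $\epsilon_N\ge0$,*

$$
|2\tau-b(\epsilon_N)|\le\frac{6m^2\sigma^2}N\big(t+\sqrt{nt}+\epsilon_N\sqrt{Nt}\big).
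$$

*Moreover, $b$ vanishes at some $\epsilon^\circ\in[0,m^2n/(N-n)]$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto $\{(\varphi_k^T\theta)_{k\le N}:\theta\in\mathbb R^n\}$. As functions of the noise vector $e$, define

$$
V=2\min_{v\in\operatorname{range}\Pi}\sum_k\ell(e_k-v_k),\qquad W=2\sum_k\ell(e_k)-V,
$$

and let $\hat v$ be the minimizer. Then $2N\tau=\epsilon_NV-W$ and $Nb(\epsilon_N)=\epsilon_N\mathbb EV-\mathbb EW$.

Since $\ell''\ge1$, we have $V\ge\|e-\hat v\|_2^2$ and, by (3), $W\ge\|\hat v\|_2^2$. With $\ell'$ applied entrywise, the envelope theorem gives

$$
\nabla V=2\ell'(e-\hat v),\qquad\nabla W=2\big(\ell'(e)-\ell'(e-\hat v)\big).
$$

Thus $\|\nabla V\|_2\le2m\sqrt V$ and $\|\nabla W\|_2\le2m\sqrt W$. So $\sqrt V$ and $\sqrt W$ are $m$-Lipschitz in $e$, and hence $m\sigma$-Lipschitz in $\xi$.

The bounds on $\ell''$ also give

$$
W\le\max_{v\in\operatorname{range}\Pi}\{2\langle\ell'(e),v\rangle-\|v\|_2^2\}=\|\Pi\ell'(e)\|_2^2,\qquad
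\|(I-\Pi)e\|_2^2\le V\le m\|e\|_2^2.
$$

With $\sigma_e^2=\mathbb Ee_1^2\le\sigma^2$, it follows that

$$
\mathbb EW\le m^2n\sigma_e^2,\qquad (N-n)\sigma_e^2\le\mathbb EV\le mN\sigma_e^2.
$$

Applying (F3) to $\sqrt V$ and $\sqrt W$ proves the first claim. The second follows by taking $\epsilon^\circ=\mathbb EW/\mathbb EV$. □
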